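# Watermarking with Reused Green Lists: A Sequence-level Unbiased Method That Is Near-optimal for Bounded-memory Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A watermark that hashes the last few tokens meets the same green list whenever a context repeats. Unbiasedness for one token then fails to imply unbiasedness for the text, and switching the watermark off at repeated contexts can erase the whole signal. We ask how many green tokens a watermark can produce when the entire text must have exactly the model's distribution. We assume an ideal hash with independent fair colors and keep the ordinary green-token count. Our method, STA-F, uses polynomially many samples from the model and is exactly unbiased on every autoregressive model. Up to logarithmic factors and an additive constant, its expected surplus of green tokens is at least a matrix version of the Gini index. On a model with $b\ge1$ bits of memory, no unbiased watermark, however expensive, exceeds $\tilde O(\sqrt b)$ times this index plus one. STA-F is therefore within a factor $\tilde O(\sqrt b)$ of the best unbiased watermark for each such model, up to an additive constant. The factor is polylogarithmic for Markov models of fixed order, and a similar comparison holds for type II errors. Finally, no method that makes polynomially many model queries can improve the factor $\sqrt b$ by more than logarithms.

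**Table 1.** Methods for the green-token count when lists are reused.

| Method | Whole text unbiased | Marks repeated contexts | Proved near-optimal (bounded memory) | Cheap generation |
|---|:-:|:-:|:-:|:-:|
| KGW (Kirchenbauer et al., 2023) | | ✓ | | ✓ |
| STA-1 (Mao et al., 2024) | | ✓ | | ✓ |
| STA-1 with context history (Hu et al., 2023) | ✓ | | | ✓ |
| STA-F (this paper) | ✓ | ✓ | ✓ | |

## 1 Introduction

The green-list test of Kirchenbauer et al. (2023) colors each token by hashing it with its context, and then counts the green tokens. It needs neither the prompt nor the model, runs in linear time, and changes little under a single edit. Mao et al. (2024) showed that this test can be paired with a very simple sampler. Their Sampling One Then Accepting method (STA-1) draws a token and redraws once if the token is red. They proved that it is unbiased at each step and bounded its strength by the Gini index of the next-token distribution.

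Their analysis treats the green lists of different steps as independent. With a short context the lists repeat, especially in code, and the text as a whole becomes biased. Mao et al. leave sequence-level unbiasedness as future work. They suggest keeping a history of contexts, so that each list is used only once. We look for a method with three properties.

**Unbiased:** The whole text has exactly the model's distribution, however often lists repeat.

**Implementable:** The method runs in polynomial time and only samples from the model.

**Competitive:** Its score is close to that of the best unbiased watermark designed for that particular model.

The third property is the difficult one. A competitor may know the model, read the entire key, and plan the text with unlimited computation. Context history can give expected score zero when such a competitor obtains a score nearly linear in the length. The sum of Gini indices does not describe the optimum either, since it can be polynomially too large or too small (Section 4).

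We show that a matrix takes its place. Each choice between two tokens changes the expected final vector of $n$-gram counts. The sum of the singular values of these changes is what we call the *spectral Gini index*. It credits a choice for the later tokens that it determines, and it discounts choices that compete for the same colors.

**The contributions are as follows.**

1. We propose Sampling Two Then Accepting with a Filter (STA-F). On every model it is unbiased at the sequence level, and its expected score attains the spectral Gini index up to logarithmic factors and an additive constant (Theorems 1 and 2).

2. On models with $b$ bits of memory, the same index bounds every unbiased watermark up to a factor $\tilde O(\sqrt b)$ (Theorem 3). This makes STA-F competitive on each such model, in expected score and in type II error (Corollary 1).

3. The factor $\sqrt b$ is necessary, up to logarithms, for all methods that make polynomially many queries (Theorem 4).

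## 2 Preliminary

**Notations.** Fix a prompt, a vocabulary $\mathcal V$ with $|\mathcal V|\ge2$, a length $T\ge2$, and a context width $h\ge0$. STA-1 has $h=1$, and the unigram watermark of Zhao et al. (2023) has $h=0$. The model $P$ generates $X=X^{1:T}$, with next-token distribution $p^t$ at step $t$.

Let $\Omega=\mathcal V^{h+1}$. The $n$-gram at position $t$ is $w_t=x^{t-h:t}\in\Omega$, where the prompt supplies any missing context. The vector $n(x)\in\mathbb R^\Omega$ counts the occurrences of each $n$-gram. The key is a uniform vector $\varepsilon\in\{-1,1\}^\Omega$, in which $+1$ means green. The score is the number of green tokens minus the number of red tokens,
$$S=\langle\varepsilon,n(X)\rangle .$$
The $z$-score of Mao et al. with $\gamma=1/2$ is $S/\sqrt T$.

On unwatermarked model text, $S$ has mean zero and variance $\sigma^2=\mathbb E\|n(X)\|^2$. This variance equals $T$ when no $n$-gram repeats. Vector norms are Euclidean, and $\|\cdot\|_*$ is the sum of the singular values. The letter $C$ denotes universal constants, and $\tilde O$ hides powers of $\ln(T|\Omega|)$.

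**Definition 1** (Sequence-level unbiased watermark). A watermark is a randomized rule that produces $X$ from $\varepsilon$. It is *unbiased* if $X\sim P$ after averaging over the key. Let $S^*(P)$ be the largest value of $\mathbb E S$ over all unbiased watermarks for $P$.

**Definition 2** (Spectral Gini index). Let $M(x^{1:t})=\mathbb E[n(X)\mid X^{1:t}=x^{1:t}]$ be the forecast of the final counts. Draw $X\sim P$. Given $X$, draw alternative tokens $\tilde X^t\sim p^t$ independently. Set
$$d_t=M(X^{1:t})-M(X^{1:t-1}\tilde X^t),\qquad \Gamma=\sum_{t=1}^T d_td_t^\top,$$
$$G=\operatorname{tr}\Gamma^{1/2}=\big\|[d_1\cdots d_T]\big\|_* .$$

If a token affects only its own $n$-gram, then the conditional mean of $\|d_t\|^2/2$ is exactly $Gini(p^t)=\sum_i p^t_i(1-p^t_i)$.

**Definition 3** (Memory). The model has *$b$ bits of memory* if, for each $t$, its possible prefixes of length $t$ induce at most $2^b$ different laws of the remaining text. For such a model and $\delta\in(0,1)$, put
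$$B=\ln\big(2^b\,T\,|\mathcal V|^{h+2}\big),\qquad B_\delta=B+\ln(1/\delta).$$

A Markov model of order $r$ has $b\le r\log_2|\mathcal V|$. We assume no stationarity, mixing, or lower bound on entropy.

## 3 Method: Sampling Then Accepting with a Filter

### 3.1 The STA-F Method

At each step STA-F draws two tokens and forecasts the counts to which each would lead. It would like to accept the token with the greener forecast. Doing so directly would create bias, because earlier decisions already depend on the same colors.

STA-F therefore keeps a Gaussian proxy $g$ for the key, together with the conditional mean $\mu_t$ and covariance $C_t$ of $g$ given the past. It decides by the sign of a new measurement of $g$ from which the predictable part has been removed. That sign is a fair coin given the past, yet it is correlated with the key.

The parameters are
$$L=\sqrt{2\ln(T|\Omega|)},\qquad \kappa(u)=\max\{-1,\min\{1,u/L\}\},$$
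$$\Lambda=\{4^j:\ j\in\mathbb Z,\ 1/(2T)<2^j\le T^2\},\qquad K=8L|\Lambda| .$$
Thus $K=O\big(\ln T\sqrt{\ln(T|\Omega|)}\big)$. Let $\varphi$ be the standard normal density.

**Algorithm 1** STA-F Text Generation

**Input:** Sampling access to $P$ and the key $\varepsilon$.

For each $w\in\Omega$, independently draw $g_w$ from the density $(1+\varepsilon_w\kappa(u))\varphi(u)$. Set $\mu_0=0$, $C_0=I$, and $A_{0,\lambda}=\lambda I$ for $\lambda\in\Lambda$. For $t=1,\dots,T$:

1. **Sample.** Draw $y,y'$ independently from $p^t$.
2. **Forecast.** Sample $2T^4$ unwatermarked completions after each of $y$ and $y'$. Let $v_t$ be the average count vector for $y$ minus that for $y'$.
3. **Choose a direction.** For each $\lambda\in\Lambda$, set
$$r_{t,\lambda}=v_t^\top A_{t-1,\lambda}^{-1}v_t,\qquad a_{t,\lambda}=\sqrt{\frac{\lambda}{1+r_{t,\lambda}}}\;A_{t-1,\lambda}^{-1}v_t .$$
Let $a_t$ be the average of $a_{t,\lambda}$ over $\Lambda$.
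4. **Measure.** Draw
$$\zeta_t\sim\mathcal N\big(a_t^\top C_{t-1}^{-1}(g-\mu_{t-1}),\ 1-a_t^\top C_{t-1}^{-1}a_t\big).$$
5. **Accept.** Set $X^t=y$ if $\zeta_t>0$, and $X^t=y'$ otherwise.
6. **Update.** Set $\mu_t=\mu_{t-1}+\zeta_ta_t$, $\ C_t=C_{t-1}-a_ta_t^\top$, and $A_{t,\lambda}=A_{t-1,\lambda}+v_tv_t^\top$.

**Output:** The text $X^{1:T}$.

The method draws $O(T^6)$ tokens. Only coordinates that occur in sampled texts need to be stored, so the number of real arithmetic operations is also polynomial. The method does not need to know $b$ or the states of the model.

**Theorem 1.** *For every model, STA-F is well defined and unbiased at the sequence level. The accepted and rejected tokens have the joint law of $(X,\tilde X)$ in Definition 2.*

*Proof. See Appendix A.1.*

#### 3.1.1 Statistical Test Guarantees

By Theorem 1, we may evaluate $G$ on the accepted and rejected tokens of a run.

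**Theorem 2.** *For every model, the score of STA-F satisfies*
$$\mathbb E S\ \ge\ \frac{\mathbb E G}{K}-3 .$$
*If the model has $b$ bits of memory, then with probability at least $1-\delta$,*
$$S\ \ge\ \frac GK-\frac{C\sqrt{B_\delta}\,\sigma}{\delta}.$$

*Proof. See Appendix A.2.*

**Remark 1.** For a text $x$ independent of the key, Hoeffding's inequality gives $\Pr(S\ge z\|n(x)\|)\le e^{-z^2/2}$. One substitution, insertion, or deletion changes $S$ by at most $2(h+1)$. A margin above the threshold therefore protects against a proportional number of arbitrary edits.

**Remark 2.** The proofs use only that $w_t$ is determined by $t$ and the last $h+1$ generated tokens. They also apply to the concatenation of several independent responses to fixed prompts, with $T$ and $S$ the total length and score. If the filter is kept between responses, the responses are jointly unbiased under one key. Concatenation does not increase $b$.

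#### 3.1.2 Comparison with Every Unbiased Watermark

The next theorem places no restriction on how the watermark is generated.

**Theorem 3.** *Suppose that the model has $b$ bits of memory. Every unbiased watermark satisfies*
$$\mathbb E S\ \le\ 6\sqrt B\;\mathbb E G+1 .$$
*Moreover, draw the alternatives $\tilde X$ independently of the key given $X$. Then with probability at least $1-\delta$,*
$$S\ \le\ C\sqrt{B_\delta}\,\big(G+\sigma/\delta\big).$$

*Proof. See Appendix A.3.*

The proof separates the key from the text. With $N=\sum_t d_t$, Cauchy–Schwarz gives
$$\langle\varepsilon,N\rangle^2\le\big(\varepsilon^\top\Gamma^{1/2}\varepsilon\big)\big(N^\top\Gamma^{-1/2}N\big).$$
Unbiasedness fixes the law of the second factor, and its mean is at most $2\,\mathbb EG$. For most keys, the first factor is $O(BG)$ for all texts at once. The reason is that $\Gamma^{1/2}$ is a positive combination of projections onto spans of the vectors $d_t$, and each of these vectors has a description of $B$ nats.

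**Corollary 1.** *On every model with $b$ bits of memory, the score $S$ of STA-F satisfies*
$$\mathbb E S\ \ge\ \frac{S^*(P)}{6K\sqrt B}-4 .$$
*If $S'$ is the score of any other unbiased watermark, then for all $\theta\ge0$ and $\delta\in(0,1)$,*
$$\Pr(S\le\theta)\ \le\ \Pr\Big(S'\le CK\sqrt{B_\delta}\,\big(\theta+\sqrt{B_\delta}\,\sigma/\delta\big)\Big)+2\delta .$$

*Proof. See Appendix A.4.*

For a Markov model of fixed order, $K$ and $B$ are polylogarithmic. Fix $\delta$ and a threshold $\theta\ge\sigma$. If some unbiased watermark clears a threshold larger than $\theta$ by a polylogarithmic factor, then STA-F clears $\theta$ with at most $2\delta$ more type II error.

### 3.2 The Dependence on Memory Is Necessary

We now allow a query to return the entire next-token distribution at any prefix. This is at least as informative as a sample.

**Theorem 4.** *Let $h=1$, let $b\ge1$ be an integer, and let $T\ge6b$ and $|\mathcal V|\ge4b+1$. There is a family of models with $b$ bits of memory, each with $S^*(P)\ge3b/4$, that has the following property. Any method that makes at most $Q$ queries and is unbiased on the whole family has, on some member,*
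$$\mathbb E S\le\sqrt{2b\ln(2Q+2)} .$$

*Proof. See Appendix A.5.*

Every such method thus loses a factor of at least $\frac12\sqrt{b/\ln(2Q+2)}$. For polynomial $Q$, this matches Corollary 1 up to logarithms.

## 4 Examples

All examples have $h=1$. We use two facts about the matrix $[d_1\cdots d_T]$. Deleting rows cannot increase $G$. Also, $G$ is at least the sum of any set of entries that lie in distinct rows and distinct columns.

**Example 1 (Fresh lists).** Suppose that each $n$-gram can occur at only one position. The entry $d_t(w_t)$ is then $\mathbf 1\{X^t\ne\tilde X^t\}$, so $\mathbb EG\ge\mathbb E\sum_t Gini(p^t)$. Theorem 2 recovers the mean bound of Mao et al., up to the factor $K$ and an additive constant.

**Example 2 (Low entropy).** The text has $k$ blocks of length $T/k\ge2$. A fair coin selects one of two fixed versions of each block, and all $2T$ tokens involved are distinct. Here $b=1$ and $\sigma=\sqrt T$. The Gini indices sum to $k/2$, and STA-1 has $\mathbb ES=k/4$.

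Keep only the rows of $n$-grams internal to the blocks. The nonzero columns are then orthogonal, so
$$\mathbb EG\ge\tfrac k2\sqrt{2(T/k-1)}\ge\tfrac12\sqrt{kT}.$$
STA-1 needs $k$ of order $\sqrt T$ to reach a constant expected $z$-score. STA-F needs only polylogarithmic $k$.

**Example 3 (Reuse limits every method).** Let the tokens be independent fair bits. The Gini indices sum to $T/2$. Yet every unbiased watermark has
$$\mathbb ES=\mathbb E\langle\varepsilon,n-\mathbb En\rangle\le\sum_w\mathbb E|n_w-\mathbb En_w|=O(\sqrt T).$$
So a guarantee linear in the total Gini index cannot hold for all models at the sequence level.

**Example 4 (Context history can lose everything).** Let $T=2m$ and $\mathcal V=\{1,\dots,m\}$, with the prompt ending in $m$. The model lists $1,\dots,m$ and then emits $m$ independent uniform tokens, so $b=0$. Every context first occurs at a forced step. A method that skips repeated contexts therefore has $\mathbb ES=0$.

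At each step of the second half, with probability at least $1-2/m$, the two draws differ and $w_t$ is new to that half. In that case $d_t(w_t)\ge1-1/m$. Hence $\mathbb EG\ge T/2-3$, and the expected score of STA-F is linear in $T$ up to logarithms.

## 5 Related Work

**Repeated contexts.** Hu et al. (2023) introduced context history. Dathathri et al. (2024) use it together with tournaments between sampled tokens, and Wu et al. (2024) study the bias caused by key collisions. Gloaguen et al. (2026) describe rules that derive a new seed at a repeated context, which changes the hash used by the detector.

**Optimal couplings and lookahead.** Tsur et al. (2025) optimize the coupling at a single token. Sander et al. (2026) couple tokens to keyed Gaussians using copulas and memoryless races, and they bound every unbiased coupling for a fixed next-token distribution. Lattimore (2026) proves near-optimality of Gumbel watermarking among sequential schemes with fresh keys and i.i.d. next-token distributions.

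Giboulot and Furon (2024) and Bahri and Wieting (2024) select among multi-token drafts, and so already exploit the effect in Example 2. The first method is approximately unbiased. The second is unbiased under an independence assumption on the hashed $n$-grams. Yossef et al. (2026) bound the power of selection among independent complete outputs, which is close in spirit to Theorem 4. We know of no earlier efficient method that is exactly unbiased under list reuse and provably competitive with all sequence-level couplings on each bounded-memory model.

**Tools.** The quantity $S^*$ is the Bernoulli analogue of a functional of Fernique (1975). Chaining theory describes such quantities geometrically (Bednorz and Latała, 2014; Liu, 2025), but it does not provide a polynomial-time sampler from model queries.

Transmitting only the unpredictable part of a secret is the idea of Schalkwijk and Kailath (1966). The log-determinant potential is standard in online regression (Azoury and Warmuth, 2001), and $\operatorname{tr}\Gamma^{1/2}$ also governs full-matrix AdaGrad (Duchi et al., 2011). Lemma 3 uses a known identity for determinantal sampling (Dereziński et al., 2020). Lemma 4 uses the method of mixtures (de la Peña et al., 2009). Both are proved below.

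## 6 Conclusions

Green lists can be reused without biasing the text and without changing the green-token count. On bounded-memory models, the spectral Gini index determines the attainable score up to a factor $\tilde O(\sqrt b)$ and an additive constant. One polynomial-time method reaches this level on all such models, and the remaining factor $\sqrt b$ is unavoidable with polynomially many queries.

## 7 Limitations

First, the cost of STA-F is a large polynomial, its logarithmic losses matter at ordinary text lengths, and we report no experiments. A cheaper forecaster that does not read the key preserves Theorem 1. Its total error enters Theorem 2 additively, through the term $e$ in Appendix A.2.

Second, a transformer that attends to its whole output can have $b$ of order $T$ or more. Unbiasedness and the mean guarantee still hold for it, but the comparison and the type II bound are then uninformative.

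Third, we assume independent colors with $\gamma=1/2$, and we count repeated $n$-grams with multiplicity. We have not proved Theorem 3 for detectors that remove duplicates.

## A Proofs

Write $M_t=M(X^{1:t})$. When $X\sim P$, this is a martingale with $M_T=n(X)$. Therefore
$$\|M_0\|^2+\sum_t\mathbb E\|M_t-M_{t-1}\|^2=\sigma^2,\qquad \mathbb E\|d_t\|^2=2\,\mathbb E\|M_t-M_{t-1}\|^2. \tag{1}$$
Count vectors are nonnegative and their entries sum to $T$. Hence $\|d_t\|,\|v_t\|\le\sqrt2\,T$ and $G\le\sqrt2\,T^2$.

Let $\mathcal D$ be the set of possible nonzero values of the vectors $d_t$. It is closed under negation. The counts before position $t$ cancel in $d_t$. So $d_t$ is determined by $t$, the law of the continuation of $X^{1:t-1}$, the last $h$ tokens, and the two draws. With $b$ bits of memory this gives
$$|\mathcal D|\le e^B. \tag{2}$$
Theorems 2 and 3 use the memory assumption only through (2).

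### A.1 Proof of Theorem 1

**Lemma 1.** *In every run, $0\prec C_t\preceq I$ for all $t$, and*
$$\sum_t\langle a_t,v_t\rangle\ge\frac{\|[v_1\cdots v_T]\|_*-1}{3|\Lambda|}.$$

*Proof.* The Sherman–Morrison formula gives $a_{t,\lambda}a_{t,\lambda}^\top=\lambda(A_{t-1,\lambda}^{-1}-A_{t,\lambda}^{-1})$. Summing,
$$\sum_{s\le t}a_{s,\lambda}a_{s,\lambda}^\top=I-\lambda A_{t,\lambda}^{-1}\prec I.$$
For each vector $u$, the number $\langle a_s,u\rangle^2$ is at most the average of $\langle a_{s,\lambda},u\rangle^2$ over $\Lambda$. This proves the first claim.

Let $s_i$ be the singular values of $[v_1\cdots v_T]$. Use $r/\sqrt{1+r}\ge\ln(1+r)$ and $\det A_{t,\lambda}=(1+r_{t,\lambda})\det A_{t-1,\lambda}$ to obtain
$$\sum_t\langle a_{t,\lambda},v_t\rangle=\sqrt\lambda\sum_t\frac{r_{t,\lambda}}{\sqrt{1+r_{t,\lambda}}}\ge\sqrt\lambda\sum_i\ln\Big(1+\frac{s_i^2}{\lambda}\Big).$$
Every $s_i$ is at most $\sqrt2\,T^{3/2}\le T^2$. If $s_i\ge1/T$, some $\lambda\in\Lambda$ has $s_i/2<\sqrt\lambda\le s_i$, and the corresponding term is at least $s_i(\ln2)/2\ge s_i/3$. The singular values below $1/T$ sum to at most $1$. Averaging over $\Lambda$ proves the second claim. ∎

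In particular, $\|a_t\|\le1$. The variance in Step 4 is positive because $C_{t-1}-a_ta_t^\top\succ0$.

Let $\mathcal F_t$ be generated by the draws, completions, and measurements of steps $1,\dots,t$. Let $\mathcal F_t^-$ be the same without $\zeta_t$. Neither contains $g$ or $\varepsilon$.

**Lemma 2.** *Given $\mathcal F_t^-$, we have $\zeta_t\sim\mathcal N(0,1)$. Given $\mathcal F_t$, we have $g\sim\mathcal N(\mu_t,C_t)$. Given $g$ and $\mathcal F_T$, the signs $\varepsilon_w$ are independent with means $\kappa(g_w)$.*

*Proof.* The pair $(\varepsilon_w,g_w)$ has density $\frac12(1+\varepsilon_w\kappa(g_w))\varphi(g_w)$. Hence $g\sim\mathcal N(0,I)$. The last claim follows too, because the algorithm uses $\varepsilon$ only through $g$.

Assume the second claim at time $t-1$. The draws and completions of step $t$ are independent of $g$ given $\mathcal F_{t-1}$. So, given $\mathcal F_t^-$, the pair $(g-\mu_{t-1},\zeta_t)$ is centered Gaussian. By Step 4, $\operatorname{Var}\zeta_t=1$ and $\operatorname{Cov}(g,\zeta_t)=a_t$. Conditioning on $\zeta_t$ gives $g$ the mean $\mu_{t-1}+\zeta_ta_t$ and the covariance $C_{t-1}-a_ta_t^\top$. ∎

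Step 5 thus orders two independent draws by an independent fair coin. Given $\mathcal F_{t-1}$, the accepted and rejected tokens are independent with law $p^t$. Theorem 1 follows by induction on $t$. ∎

### A.2 Proof of Theorem 2

For the draws $y,y'$ at step $t$, put
$$f_t=M(X^{1:t-1}y)-M(X^{1:t-1}y'),\qquad m_t=\tfrac12\big(M(X^{1:t-1}y)+M(X^{1:t-1}y')\big).$$
Then $d_t=\operatorname{sign}(\zeta_t)f_t$ and $M_t=m_t+d_t/2$. Consequently,
$$\langle\mu_t,M_t\rangle-\langle\mu_{t-1},M_{t-1}\rangle=\tfrac12|\zeta_t|\langle a_t,f_t\rangle+\zeta_t\langle a_t,m_t\rangle+\langle\mu_{t-1},M_t-M_{t-1}\rangle .$$
Sum over $t$ and write $n=n(X)$. This gives
$$S=\frac1L\Big[\frac1{\sqrt{2\pi}}\sum_t\langle a_t,f_t\rangle+U_1+U_2+U_3+U_4+U_5\Big]+U_6, \tag{3}$$
where
$$\begin{aligned}
U_1&=\tfrac12\sum_t\big(|\zeta_t|-\sqrt{2/\pi}\big)\langle a_t,f_t\rangle, & U_2&=\sum_t\zeta_t\langle a_t,m_t\rangle,\\
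U_3&=\langle g-\mu_T,n\rangle, & U_4&=\sum_t\langle\mu_{t-1},M_t-M_{t-1}\rangle,\\
U_5&=\langle L\kappa(g)-g,n\rangle, & U_6&=\langle\varepsilon-\kappa(g),n\rangle .
\end{aligned}$$

**The mean.** By Lemma 2, $U_1$, $U_2$ and $U_4$ are sums of martingale differences, and $U_3$ and $U_6$ have conditional mean zero. Also,
$$\mathbb E|U_5|\le T\sum_w\mathbb E(|g_w|-L)_+\le T|\Omega|e^{-L^2/2}=1 .$$
Let $e=\sum_t\|v_t-f_t\|$ be the total forecast error. Step 2 gives $\mathbb E\|v_t-f_t\|^2\le2T^2/(2T^4)$, so $\mathbb Ee\le1$.

The triangle inequality gives $\|[v_1\cdots v_T]\|_*\ge G-e$. By Lemma 1 and $\|a_t\|\le1$,
$$\sum_t\langle a_t,f_t\rangle\ge\frac{G}{3|\Lambda|}-1-2e .$$
Since $3\sqrt{2\pi}<8$ and $L\ge1$, equation (3) yields
$$S\ge\frac GK-E_0+\frac{U_1+U_2+U_3+U_4}{L}+U_6, \tag{4}$$
where $E_0=0.4(1+2e)+|U_5|$ has mean at most $3$. Taking expectations proves the first claim.

**The fluctuations.** By (1) and Lemma 2, each of $U_1$, $U_3$ and $U_6$ has second moment at most $\sigma^2$.

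For $U_2$, let $H_t=M_t^\top C_tM_t\ge0$. The matrix $C_t$ is $\mathcal F_t^-$-measurable. We have $\mathbb E[M_t\mid\mathcal F_t^-]=m_t$ and $\mathbb E[m_t\mid\mathcal F_{t-1}]=M_{t-1}$. Using $C_t\preceq C_{t-1}\preceq I$,
$$\begin{aligned}
\mathbb EH_t&\le\mathbb E\,m_t^\top C_{t-1}m_t-\mathbb E\langle a_t,m_t\rangle^2+\mathbb E\|M_t-m_t\|^2\\
&\le\mathbb EH_{t-1}-\mathbb E\langle a_t,m_t\rangle^2+\mathbb E\|M_t-M_{t-1}\|^2 .
\end{aligned}$$
Summing and applying (1) gives $\mathbb EU_2^2=\sum_t\mathbb E\langle a_t,m_t\rangle^2\le\sigma^2$.

For $U_4$, fix a unit vector $u$. The martingale $\langle\mu_t,u\rangle$ has conditionally Gaussian increments whose variances sum to at most $1$. The exponential maximal inequality gives $\Pr(\max_t\langle\mu_t,u\rangle>x)\le e^{-x^2/2}$. Take $x^2=2(B+\ln(4/\delta))$. By (2), with probability at least $1-\delta/4$,
$$|\langle\mu_t,d\rangle|\le x\|d\|\quad\text{for all }t\text{ and all }d\in\mathcal D. \tag{5}$$
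Stop the sum $U_4$ when (5) first fails. Before that time, its $t$-th term has conditional variance
$$\tfrac12\,\mathbb E[\langle\mu_{t-1},d_t\rangle^2\mid\mathcal F_{t-1}]\le\tfrac12x^2\,\mathbb E[\|d_t\|^2\mid\mathcal F_{t-1}].$$
By (1), the stopped sum has second moment at most $x^2\sigma^2$.

By Markov's and Chebyshev's inequalities, each of the following three events has probability at most $\delta/4$:

- $E_0>12/\delta$;
- $|(U_1+U_2+U_3)/L+U_6|>8\sigma/\sqrt\delta$;
- the stopped sum exceeds $2x\sigma/\sqrt\delta$ in absolute value.

If none of them occurs and (5) holds, then (4) gives the second claim, since $\sigma\ge1$. ∎

### A.3 Proof of Theorem 3

Let $\Pi_U$ denote orthogonal projection onto $U$. Define a function of the key alone,
$$Z^2=\max_U\frac{\|\Pi_U\varepsilon\|^2}{\dim U},$$
where $U$ ranges over the nonzero subspaces spanned by elements of $\mathcal D$. Set $Z=0$ if $\mathcal D$ is empty.

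**Lemma 3.** *For $u\ge0$, we have $\Pr(Z^2>4(B+2+u))\le e^{-u}$. For every key and every possible $(X,\tilde X)$,*
$$\varepsilon^\top\Gamma^{1/2}\varepsilon\le Z^2G .$$

*Proof.* Let $\dim U=k$, and let $\xi$ be an independent standard Gaussian vector. Then
$$\mathbb Ee^{\|\Pi_U\varepsilon\|^2/4}=\mathbb Ee^{\langle\Pi_U\xi,\varepsilon\rangle/\sqrt2}\le\mathbb Ee^{\|\Pi_U\xi\|^2/4}=2^{k/2}.$$
By (2), there are at most $e^{kB}$ such subspaces. The probability in the lemma is therefore at most $\sum_{k\ge1}2^{k/2}e^{-k(2+u)}\le e^{-u}$.

Now fix $D=[d_1\cdots d_T]$ and $\lambda>0$. Draw a set $J\subseteq\{1,\dots,T\}$ with probability proportional to $\lambda^{-|J|}\det(D_J^\top D_J)$. The expansion in principal minors shows that the normalizing constant is $\det(I+D^\top D/\lambda)$. The selected columns are linearly independent. Let $\Pi_J$ project onto their span.

For any vector $v$, the matrix determinant lemma gives
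$$\det\big(D_J^\top(I-vv^\top)D_J\big)=\det(D_J^\top D_J)\,\big(1-v^\top\Pi_Jv\big).$$
Both sides vanish when the columns are dependent. Summing with weights $\lambda^{-|J|}$ yields
$$1-v^\top(\mathbb E_J\Pi_J)v=\frac{\det\big(I+D^\top(I-vv^\top)D/\lambda\big)}{\det(I+D^\top D/\lambda)}=1-v^\top\Gamma(\Gamma+\lambda I)^{-1}v .$$
Thus $\mathbb E_J\Pi_J=\Gamma(\Gamma+\lambda I)^{-1}$. Since $\varepsilon^\top\Pi_J\varepsilon\le Z^2\operatorname{tr}\Pi_J$ for every $J$, we obtain
$$\varepsilon^\top\Gamma(\Gamma+\lambda I)^{-1}\varepsilon\le Z^2\operatorname{tr}\big(\Gamma(\Gamma+\lambda I)^{-1}\big).$$
Integrate this inequality using $\Gamma^{1/2}=\frac1\pi\int_0^\infty\Gamma(\Gamma+\lambda I)^{-1}\lambda^{-1/2}\,d\lambda$. ∎

The vector $N=\sum_td_t$ lies in the range of $\Gamma$. Negative powers of $\Gamma$ are taken on that range.

**Lemma 4.** *Let $Y=N^\top\Gamma^{-1/2}N$. Then $\mathbb EY\le2\,\mathbb EG$ and $\mathbb E(Y-2G)_+\le3\sigma$.*

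*Proof.* Given the earlier pairs $(X^s,\tilde X^s)$, the vector $d_t$ is symmetric in law. Since $\cosh x\le e^{x^2/2}$, every fixed vector $v$ satisfies
$$\mathbb E\exp\big(\langle v,N\rangle-v^\top\Gamma v/2\big)\le1.$$
Average over $v\sim\mathcal N(0,I/\lambda)$ to get $\mathbb Ee^{(q_\lambda-\ell_\lambda)/2}\le1$, where
$$q_\lambda=N^\top(\Gamma+\lambda I)^{-1}N,\qquad \ell_\lambda=\ln\det(I+\Gamma/\lambda).$$
Jensen's inequality gives $\mathbb Eq_\lambda\le\mathbb E\ell_\lambda$. Markov's inequality gives $\Pr(q_\lambda-\ell_\lambda>u)\le e^{-u/2}$, and hence $\mathbb E(q_\lambda-\ell_\lambda)_+\le2$. By (1), we also have $\mathbb Eq_\lambda\le\mathbb E\|N\|^2/\lambda\le2\sigma^2/\lambda$.

Diagonalizing $\Gamma$ shows that
$$Y=\frac1\pi\int_0^\infty q_\lambda\,\frac{d\lambda}{\sqrt\lambda},\qquad 2G=\frac1\pi\int_0^\infty\ell_\lambda\,\frac{d\lambda}{\sqrt\lambda}.$$
The first claim follows by integration. For the second,
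$$\mathbb E(Y-2G)_+\le\frac1\pi\int_0^\infty\min\Big\{2,\frac{2\sigma^2}\lambda\Big\}\frac{d\lambda}{\sqrt\lambda}=\frac{8\sigma}{\pi}\le3\sigma .\qquad∎$$

Now take any unbiased watermark, and draw $\tilde X$ independently of $\varepsilon$ given $X$. The pair $(X,\tilde X)$ has the law in Definition 2, so Lemma 4 applies. Put $\tilde N=\sum_t\big(M(X^{1:t-1}\tilde X^t)-M_{t-1}\big)$. Then
$$S=\langle\varepsilon,M_0\rangle+\langle\varepsilon,\tilde N\rangle+\langle\varepsilon,N\rangle. \tag{6}$$
The first term has mean zero and variance at most $\sigma^2$. Given $(\varepsilon,X)$, the second is a sum of independent centered variables. By Cauchy–Schwarz and Lemma 3, the third satisfies
$$|\langle\varepsilon,N\rangle|\le Z\sqrt{GY}. \tag{7}$$

**The mean.** Note that $B>2$ and $e^B\ge4T$. Lemma 3 gives $\mathbb E(Z^2-16B)_+\le4e^{-2B}\le1/(4T^2)$. As $G\le\sqrt2\,T^2$, it follows that $\mathbb E[Z^2G]\le16B\,\mathbb EG+1$. By (6), (7) and Lemma 4,
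$$\mathbb ES\le\sqrt{(16B\,\mathbb EG+1)\cdot2\,\mathbb EG}\le6\sqrt B\,\mathbb EG+1 .$$

**The tail.** Put $z_0^2=4(B+2+\ln(4/\delta))$. Given $(\varepsilon,X)$, the $t$-th summand of $\langle\varepsilon,\tilde N\rangle$ has variance $\frac12\mathbb E\langle\varepsilon,d\rangle^2\le\frac12Z^2\,\mathbb E\|d\|^2$. Here $d$ is the difference of the forecasts for two fresh draws from $p^t$. Hence, by (1),
$$\mathbb E\big[\langle\varepsilon,\tilde N\rangle^2\,\mathbf 1\{Z\le z_0\}\big]\le z_0^2\sigma^2 .$$
Each of the following four events therefore has probability at most $\delta/4$:

- $Z>z_0$;
- $Y>2G+12\sigma/\delta$;
- $|\langle\varepsilon,M_0\rangle|>2\sigma/\sqrt\delta$;
- $Z\le z_0$ and $|\langle\varepsilon,\tilde N\rangle|>2z_0\sigma/\sqrt\delta$.

Outside these events, (6) and (7) give $S\le z_0(2G+16\sigma/\delta)$. ∎

### A.4 Proof of Corollary 1

Theorem 3 gives $\mathbb EG\ge(S^*(P)-1)/(6\sqrt B)$. Substituting this into Theorem 2 proves the first claim.

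For the second, let $g_0=K(\theta+C\sqrt{B_\delta}\,\sigma/\delta)$. The law of $G$ is the same under both watermarks, since both are unbiased. Theorems 2 and 3 give
$$\Pr(S\le\theta)\le\Pr(G\le g_0)+\delta\le\Pr\big(S'\le C\sqrt{B_\delta}\,(g_0+\sigma/\delta)\big)+2\delta .$$
Enlarging $C$ completes the proof. ∎

### A.5 Proof of Theorem 4

Use a blank token $\bot$ and tokens $u_{i,\pm1},v_{i,\pm1}$ for $1\le i\le b$. The prompt ends in $\bot$. For a permutation $\pi$ of $\{-1,1\}^b$, the model $P_\pi$ draws a uniform seed $s\in\{-1,1\}^b$ and writes three parts:

1. the blocks $u_{i,s_i}\,\bot\,u_{i,-s_i}\,\bot$ for $i=1,\dots,b$;
2. the blocks $v_{i,\pi(s)_i}\,\bot$ for $i=1,\dots,b$;
3. blanks up to length $T$.

At impossible prefixes it outputs $\bot$. There are only $2^b$ possible texts, so the model has $b$ bits of memory.

The counts from the first and third parts do not depend on $s$. Therefore
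$$S=c(\varepsilon)+\langle\eta,\pi(s)\rangle,$$
where $c$ is a fixed linear function of the key and
$$\eta_i=\tfrac12\big(\varepsilon_{\bot v_{i,1}}+\varepsilon_{v_{i,1}\bot}-\varepsilon_{\bot v_{i,-1}}-\varepsilon_{v_{i,-1}\bot}\big).$$
The $\eta_i$ are independent and symmetric, with $\mathbb E|\eta_i|=3/4$ and $\mathbb E\eta_i^2=1$.

**The optimum.** Choose $s$ so that $\pi(s)_i=\operatorname{sign}\eta_i$, breaking ties by fair coins. Then $s$ is uniform, so this watermark is unbiased. It has $\mathbb ES=3b/4$.

**Methods with $Q$ queries.** If $Q>2^{b-1}$, the claimed bound exceeds $\mathbb E\sum_i|\eta_i|$, and there is nothing to prove. Otherwise draw $\pi$ uniformly, and condition on the key and on the method's private randomness.

A query depends on $\pi$ through at most one value $\pi(s)$, and we reveal that whole value. Unbiasedness forces the output to be a possible text. We count its seed $s_{\rm out}$ as one further query. Each newly revealed value is uniform on at least $2^{b-1}$ remaining points. Hence, for $x>0$,
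$$\mathbb E_\pi e^{x\langle\eta,\pi(s_{\rm out})\rangle}\le2(Q+1)\,e^{x^2\|\eta\|^2/2}.$$
Jensen's inequality and optimization over $x$ give
$$\mathbb E_\pi\langle\eta,\pi(s_{\rm out})\rangle\le\|\eta\|\sqrt{2\ln(2Q+2)}.$$
Finally, $\mathbb E\|\eta\|\le\sqrt b$ and $\mathbb Ec(\varepsilon)=0$. The bound thus holds on average over $\pi$, and so it holds for some $\pi$. ∎
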